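# Smallest Gaps Between Eigenvalues of Unitary Ensembles With Rough Potentials: the $W^{1,4}$ Threshold and the Range of Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how rough the potential $V$ of a unitary ensemble may be, in the Sobolev and Hölder scales, before the $n^{-4/3}$ law for the smallest gaps breaks down. Here $V$ is continuous, confining and independent of $n$. If $V\in W^{1,4}_{\rm loc}$, the Poisson limit of Shi and Jiang holds on the whole spectrum. It fails whenever $V\in W^{1,p}_{\rm loc}$ for some $p>1$ and $V'$ is not in $L^4$ on the support of the equilibrium measure. If $V$ is locally Hölder of order $\alpha<1$, the smallest gap lies in probability between the orders $n^{-1/\alpha-1/3}$ and $n^{-\gamma_-}$, where $\gamma_-=\max\{1,\min\{4/3,\,4-2/\alpha\}\}$. Both exponents are optimal: one small $C^\alpha$ perturbation of the Gaussian potential produces every exponent in this range, each along a subsequence of matrix sizes.

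## 1 Introduction

This paper asks how far the theorem of Shi and Jiang [1] on the smallest gaps of unitary ensembles can be extended. There are two questions. How much regularity of the potential does the theorem need? Below that regularity, how small and how large can the smallest gap be?

Vinson [2] found the scale $n^{-4/3}$ and the law of the smallest gap for the CUE, the GUE and regular analytic one-cut potentials. Soshnikov [3] treated translation invariant determinantal processes, and Ben Arous and Bourgade [4] obtained the joint Poisson limit for the CUE and the bulk of the GUE. Shi and Jiang extended this limit to real analytic one-cut potentials, at a fixed distance $\epsilon_0$ from the edges. Figalli and Guionnet [5] replaced analyticity by finite smoothness, working with uniformly convex $C^{36}$ potentials. Later work covers Wigner matrices [6], circular $\beta$-ensembles [7, 8] and normal matrices [9]. For rougher potentials, Levin and Lubinsky [10] proved sine kernel universality where $V'$ is continuous and the equilibrium density is positive and continuous. Local statistics are known to change at the cusp of $|x|^\alpha$, $\alpha<1$ [11]. We know of no earlier result that locates the regularity threshold for the smallest gaps.

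Roughness creates two difficulties. First, the proof in [1] uses a kernel expansion with a uniform error term, and none is available here. We instead bound the kernel by a maximal function. This bound holds everywhere, so edges and singular points need no separate treatment. Second, a Hölder potential need not have an equilibrium density, so there may be no limit intensity to compute. There we produce small gaps by resampling two neighbouring eigenvalues.

One might expect roughness only to shrink the smallest gap, by crowding eigenvalues into narrow wells. For $\alpha\ge3/4$ it indeed cannot enlarge its order. Below $3/4$ it can, and from $2/3$ downwards the smallest gap can have the same exponent as the mean spacing.

Subsections 1.1–1.3 state the results and Section 2 outlines the method. Sections 3–5 contain the proofs, and Section 6 concludes.

### 1.1 Sobolev Potentials

Let $\lambda_1<\dots<\lambda_n$ have joint density proportional to
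$$\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_j e^{-nV(\lambda_j)}.$$
We always assume that $V$ is continuous and that, for some constant $A$,
$$V(x)\ge 2\log(1+x^2)-A\ \text{ on }\mathbb R,\qquad V\le A\ \text{ on }[-1,1].\tag{1.1}$$
This is weaker than the growth condition in [1]. Let $\mu$ be the equilibrium measure, the probability measure minimizing $\iint\log|x-y|^{-1}d\mu\,d\mu+\int V d\mu$, and let $\Sigma$ be its support. Put
$$\Delta_n=\min_i(\lambda_{i+1}-\lambda_i),\qquad \chi^{(n)}=\sum_{i=1}^{n-1}\delta_{(n^{4/3}(\lambda_{i+1}-\lambda_i),\,\lambda_i)}.$$

**Theorem 1.1.** *Let $V\in W^{1,4}_{\rm loc}(\mathbb R)$. Then $\mu$ has a density $\Psi\in L^4$, and $\chi^{(n)}$ converges weakly to the Poisson process with intensity*
$$\nu(du\,dx)=\frac{\pi^2}{3}u^2\,\Psi(x)^4\,du\,dx .$$
*Moreover $\chi^{(n)}(B)\to\mathrm{Poisson}(\nu(B))$ in law for every $a>0$ and every Borel set $B\subset(0,a]\times\mathbb R$.*

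There is no $\epsilon_0$ and no assumption on $\Sigma$. All locally Lipschitz potentials satisfying (1.1) are covered.

**Corollary 1.1.** *Under the same assumption, let $t_k^{(n)}$ be the $k$-th smallest gap. Then $(\frac{\pi^2}{9}\int\Psi^4)^{1/3}n^{4/3}t_k^{(n)}$ converges in law, and the limit has density $3x^{3k-1}e^{-x^3}/(k-1)!$.*

The exponent $4$ cannot be lowered.

**Theorem 1.2.** *Let $1<p<4$ and $V\in W^{1,p}_{\rm loc}(\mathbb R)$.*

1. *If $\int_\Sigma|V'|^4dx=\infty$, then $n^{4/3}\Delta_n\to0$ in probability.*
2. *There is $C$ such that $\mathbb P(\Delta_n\le tn^{-p/(p-1)})\le Ct^{p-1}+2e^{-n}$ for all $t>0$. For each $\gamma<p/(p-1)$, some potential in $W^{1,p}_{\rm loc}$ has $n^\gamma\Delta_n\to0$ in probability.*

**Remark 1.1.** For $V=|x|^\alpha$ the support is an interval centred at $0$ [12, Theorem IV.5.1]. So the $n^{-4/3}$ law for the whole spectrum holds if and only if $\alpha>3/4$.

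### 1.2 Hölder Potentials

For $0<\alpha<1$, the $C^\alpha$ norm is the supremum norm plus the Hölder seminorm. Define
$$\gamma_+(\alpha)=\frac1\alpha+\frac13,\qquad
\gamma_-(\alpha)=\begin{cases}1,&\alpha\le 2/3,\\ 4-2/\alpha,&2/3\le\alpha\le3/4,\\ 4/3,&\alpha\ge3/4.\end{cases}$$

**Theorem 1.3.** *Let $V$ be locally $C^\alpha$, $0<\alpha<1$. For all $n\ge4$ and $T\ge1$,*
$$\mathbb P\big(T^{-1}n^{-\gamma_+(\alpha)}\le\Delta_n\le Tn^{-\gamma_-(\alpha)}\big)\ge1-C/T-3e^{-n}.$$
*The constant $C$ depends only on $\alpha$, $A$ and a bound for the $C^\alpha$ norm of $V$ on $[-R,R]$, where $R=32e^{2A+1}$.*

### 1.3 A Potential With Every Exponent

One example shows that neither exponent can be improved.

**Theorem 1.4.** *Let $0<\alpha<1$ and $\epsilon>0$. There is a function $v$ with $\|v\|_{C^\alpha(\mathbb R)}\le\epsilon$ such that $V=x^2+v$ has the following property. For every $\gamma\in[\gamma_-(\alpha),\gamma_+(\alpha)]$ there is a sequence of sizes $n\to\infty$ along which*
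$$\frac{\log(1/\Delta_n)}{\log n}\longrightarrow\gamma\quad\text{in probability.}$$

Thus the exponents that occur along subsequences for $C^\alpha$ potentials form exactly the interval $[\gamma_-,\gamma_+]$. For $\alpha=1/2$ it is $[1,7/3]$. As $\alpha\to1$ it shrinks to $\{4/3\}$.

## 2 Outline of the Proof

Everything is measured against the radius $r$ on which the harmonic extension of $nV$ changes by one. Lemma 3.2 bounds the density of eigenvalues by $C/r$ and gives quadratic repulsion below that scale. For Hölder potentials $r\ge cn^{-1/\alpha}$, which yields $\gamma_+$.

For Sobolev potentials $r\ge1/(2nM(x))$, where $M$ is as integrable as $V'$. We identify the limit of the kernel almost everywhere (Lemma 3.4) and deduce the Poisson limit on $\{M\le T\}$ (Lemma 3.5). The remaining set contributes at most a multiple of $\int_{M>T}M^4$ (Lemma 3.6). This is where the exponent $4$ enters.

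The exponent $4-2/\alpha$ has the following heuristic origin. A $C^\alpha$ potential can trap the eigenvalues in wells of width $h\approx n^{-1/\alpha}$, placed at spacing $s\ll1/n$. There are about $1/s$ wells, and each is doubly occupied with probability about $(ns)^2(nh)^2$. If $n^4sh^2\ll1$, no well is doubly occupied, and all gaps are at least of order $s$. Section 5 carries out this construction. Lemma 4.1 shows that no $C^\alpha$ potential does better.

## 3 Proofs for the Sobolev Case

Write $w=e^{-nV}$ and $\|q\|^2=\int|q|^2w$. Let $q_j$ be the orthonormal polynomials for $w$, and let $\mathbf q=(q_0,\dots,q_{n-1})$. The eigenvalues are determinantal with kernel $K(x,y)=\sqrt{w(x)w(y)}\,\mathbf q(x)\cdot\mathbf q(y)$, where the dot is bilinear. So the correlation function $\rho_k$ is the Gram determinant of the vectors $\sqrt{w(x_j)}\,\mathbf q(x_j)$. Fischer's inequality gives $\rho_{k+l}\le\rho_k\otimes\rho_l$. With $\rho=\rho_1$, we also have
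$$|\mathbf q(z)|=\max_{\deg q<n,\ \|q\|=1}|q(z)|,\qquad \rho_2(x,y)\le\rho(x)\,w(y)\,|\mathbf q(y)-\mathbf q(x)|^2.\tag{3.1}$$

We use two standard facts about $\mu$. First, $n^{-1}\rho\,dx\to\mu$ weakly [13, Theorem 2.6.1]. Second, for a suitable constant, $\widetilde V(z)=2\int\log|z-t|\,d\mu(t)+\text{const}$ satisfies $\widetilde V\le V$ on $\mathbb R$ and $\widetilde V=V$ on $\Sigma$, outside a set of zero capacity, and
$$|q(z)|^2\le e^{n\widetilde V(z)}\sup_{\mathbb R}|q|^2w\qquad(z\in\mathbb C,\ \deg q\le n).\tag{3.2}$$
See [12, Theorems I.1.3 and III.2.1]. Constants $c,C$ never depend on $n$.

**Lemma 3.1.** (Localization) *With $R=32e^{2A+1}$, we have $\int_{|x|>R}\rho\le e^{-n}$.*

*Proof.* The Legendre polynomial of degree $j$ is bounded by $(2|x|)^j$ for $|x|\ge1$. Expanding $q$ in these polynomials gives, for $\deg q<n$ and $|x|\geq 1$,
$$|q(x)|^2\le(16x^2)^n\int_{-1}^1|q|^2\le(16e^Ax^2)^n\|q\|^2.$$
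By (1.1) and (3.1), $\rho(x)\le(16e^{2A}x^{-2})^n$. Now integrate. ∎

**Remark 3.1.** Suppose two potentials satisfy (1.1) with the same $A$ and agree on $[-R,R]$. Their ensembles coincide when conditioned to lie in $[-R,R]$. Hence they are within $2e^{-n}$ in total variation, and they have the same $\mu$.

Write $V=V_0+v$ with $V_0=2\log(1+x^2)$. We may therefore replace $v$ by $v(\pm R)$ on $\{\pm x>R\}$. We make this replacement in proving Theorems 1.1–1.3.

Whenever $v$ is bounded, let $P_y$ denote convolution with $y/(\pi(t^2+y^2))$. Set $V^*(t+iy)=P_{|y|}V(t)$, with $V^*=V$ on $\mathbb R$. Note that $V_0^*(t+iy)=4\log|t+i(1+|y|)|$ is Lipschitz.

Factoring a polynomial $q$ shows that $\log|q(t+iy)|\le P_{|y|}\log|q|(t)$, with equality if all its zeros are real. Jensen's inequality then gives
$$|q(t+iy)|^2e^{-nV^*(t+iy)}\le P_{|y|}(|q|^2w)(t).\tag{3.3}$$

**Lemma 3.2.** (Kernel bounds) *Let $v$ be bounded and $x\in\mathbb R$. Suppose $n|V^*(z)-V(x)|\le D$ for $|z-x|\le2r$.*

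1. *For $|z-x|\le r$ we have $|\mathbf q(z)|^2w(x)\le2e^D/r$.*
2. *If $D=1$, then for real $y$ with $|y-x|\le r/2$,*
$$\rho(y)\le C/r,\qquad\rho_2(x,y)\le C\rho(x)(x-y)^2/r^3,$$
*where $C$ is absolute.*

*Proof.* Let $\|q\|=1$. At $z=x+2re^{i\theta}$, (3.3) gives
$$\log\big(|q(z)|^2w(x)\big)\le D-\log(2\pi r)+\log(1/|\sin\theta|).$$
The last term is nonnegative and has mean $\log2$. The left side is subharmonic in $z$, and the Poisson kernel of the disc is at most $3$ for $|z-x|\le r$. So $|q(z)|^2w(x)\le8e^D/(2\pi r)$ there, which proves Part 1. Part 2 follows from $w(y)\le e\,w(x)$, Cauchy's estimate for $\mathbf q'$, and (3.1). ∎

If $v\in C^\alpha(\mathbb R)$ with $\alpha<1$, then $|V^*(z)-V(x)|\le4|z-x|+C_\alpha\|v\|_{C^\alpha}|z-x|^\alpha$. Part 2 therefore applies at every $x$ with
$$r=cn^{-1/\alpha},\qquad\text{and so}\qquad\sup\rho\le Cn^{1/\alpha}.\tag{3.4}$$

In Lemmas 3.3–3.6, $V\in W^{1,p}_{\rm loc}$ with $1<p\le4$, modified as in Remark 3.1. Then $V'\in L^p(\mathbb R)$, and (3.4) holds with $\alpha=1-1/p$. Let $H$ be the Hilbert transform and $g=-HV'\in L^p$. Since $\partial_yP_yV=P_yg$, for $y>0$ we have
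$$V^*(t+iy)-V(t)=\int_0^yP_{y'}g(t)\,dy'=\frac1{2\pi}\int g(u)\log\Big(1+\frac{y^2}{(u-t)^2}\Big)du.\tag{3.5}$$

**Lemma 3.3.** (Domination) *The function $M(x)=\sup_{z\ne x}|V^*(z)-V(x)|/|z-x|$ belongs to $L^p(\mathbb R)$. Moreover $\rho\le CnM$, and $\mu$ has a density $\Psi\le CM$.*

*Proof.* Let $\mathcal M$ be the Hardy–Littlewood maximal operator and fix $\kappa\in(1,p)$. Let $z=t+iy$ and $r=|z-x|$. Then $|V(t)-V(x)|\le2r\mathcal MV'(x)$.

By Hölder's inequality, the range $|u-x|\le2r$ contributes at most $Cr(\mathcal M|g|^\kappa(x))^{1/\kappa}$ to (3.5). On the remaining range the logarithm is at most $4r^2/(u-x)^2$, so the contribution is at most $Cr\mathcal Mg(x)$. The maximal theorem now gives $M\in L^p$.

Lemma 3.2 with $r=1/(2nM(x))$ gives $\rho\le CnM$. The bound on $\mu$ follows by weak convergence. ∎

In particular $\widetilde V$ is continuous, so $\widetilde V\le V$ on all of $\mathbb R$, with equality on $\Sigma$. If $M(x)<\infty$ and $V'(x)$ exists, define
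$$\mathbf f_x(\zeta)=\sqrt{w(x)/n}\;e^{-V'(x)\zeta/2}\,\mathbf q(x+\zeta/n),\qquad\zeta\in\mathbb C.$$
Lemma 3.2 with $r=(1+|\zeta|)/n$ gives $|\mathbf f_x(\zeta)|\le C_xe^{C_x|\zeta|}$ for all $n$. For bounded real $\xi$, differentiability at $x$ gives
$$\sqrt{w(x+\xi/n)}\;\mathbf q(x+\xi/n)=(1+o(1))\sqrt n\;\mathbf f_x(\xi).\tag{3.6}$$

The next lemma uses the normal family method of Levin and Lubinsky [10]. Its second part upgrades an upper bound to a limit by comparing total masses, as Berman does for Bergman kernels [14].

**Lemma 3.4.** (Point-wise convergence) *Every sequence of sizes tending to infinity has a subsequence along which, locally uniformly in $(\xi,\zeta)\in\mathbb C^2$,*
$$\mathbf f_x(\xi)\cdot\mathbf f_x(\zeta)\to S_x(\xi,\zeta):=\frac{\sin(\pi\Psi(x)(\xi-\zeta))}{\pi(\xi-\zeta)},\qquad\mathbf f_x(\xi)\cdot\mathbf f_{x'}(\zeta)\to0,$$
*for almost every $x$ and almost every $(x,x')$ respectively.*

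*Proof.* **Part 1.** Fix $x$ such that $M(x)<\infty$, $V'(x)$ exists, and $P_yg(x)\to g(x)$ and $P_y\Psi(x)\to\Psi(x)$ as $y\downarrow0$. Almost every $x$ qualifies. By (3.5) and $\partial_y\widetilde V(x+iy)=2\pi P_y\Psi(x)$,
$$V^*(x+iy)=V(x)+g(x)y+o(y),\qquad\widetilde V(x+iy)\le V(x)+2\pi\Psi(x)y+o(y).\tag{3.7}$$

The functions $L_n(\xi,\zeta)=\mathbf f_x(\xi)\cdot\mathbf f_x(\zeta)$ form a normal family. Let $L$ be a limit point, fix a real $\xi$, and put $f=L(\xi,\cdot)$. Then $f$ is entire of exponential type. The identity $\int K(a,t)^2dt=K(a,a)$, (3.6) and Fatou's lemma give $\int_{\mathbb R}f^2\le f(\xi)$.

We now bound the type of $f$. The polynomial $q=\mathbf f_x(\xi)\cdot\mathbf q$ has $\|q\|=O(1)$. All its zeros are real, by the Christoffel–Darboux formula and the interlacing of the zeros of $q_n$ and $q_{n-1}$. Hence $u=\log(q^2w/n)$ satisfies
$$P_yu(x)=\log\big(|q(x+iy)|^2/n\big)-nV^*(x+iy).$$
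Write $u=u_+-u_-$. Since $u_+\le e^u$, we have $P_yu_+(x)\le C/(ny)$. Also $y^{-1}P_yu_-(x)$ is nonincreasing in $y$. So for $y\le Y$,
$$P_yu(x)\le\frac C{ny}+\frac yY\,P_Yu(x).$$
Take $Y=n^{-1/2}$ and $y=\eta/n$, with $\eta\ge1$ fixed. By (3.2), (3.4) and (3.7),
$$P_Yu(x)\le C\log n+nY\big(2\pi\Psi(x)-g(x)+o(1)\big).$$
It follows that
$$\log|L_n(\xi,i\eta)|^2=P_yu(x)+n\big(V^*(x+iy)-V(x)\big)\le C+2\pi\Psi(x)\eta+o(1),$$
with $C$ independent of $\eta$. Thus $|f(\pm i\eta)|\le Ce^{\pi\Psi(x)\eta}$.

By the Phragmén–Lindelöf and Paley–Wiener theorems, the Fourier transform of $f$ is supported in $[-\pi\Psi(x),\pi\Psi(x)]$. The kernel $S_x$ reproduces such functions, so
$$\int_{\mathbb R}\big(L(\xi,\zeta)-S_x(\xi,\zeta)\big)^2d\zeta\le f(\xi)-2f(\xi)+\Psi(x)=\Psi(x)-L(\xi,\xi).\tag{3.8}$$

**Part 2.** Taking $\xi=0$ in (3.8) gives $\limsup\rho/n\le\Psi$ almost everywhere. By Lemmas 3.1 and 3.3 and dominated convergence, $\int(\rho/n-\Psi)_+\to0$. Both functions have integral one, so $\rho/n\to\Psi$ in $L^1$.

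Hence $\rho(\cdot+\xi/n)/n\to\Psi$ in $L^1$ for every real $\xi$. Choose a subsequence along which this holds almost everywhere for all rational $\xi$. For almost every $x$, every limit point then has $L(\xi,\xi)=\Psi(x)$ for rational $\xi$. By (3.8), $L=S_x$.

**Part 3.** For real $\xi,\zeta$ we have $\iint n^{-2}K(x+\xi/n,x'+\zeta/n)^2dx\,dx'=1/n$. Along a further subsequence the integrand tends to zero almost everywhere, for all rational $\xi,\zeta$. The second limit follows from (3.6) and normality. ∎

Let $E_T=\{x\in[-R,R]:M(x)\le T\}$, and define $\nu$ as in Theorem 1.1. We use a version of Soshnikov's thinning, as in [1, 3, 4].

**Lemma 3.5.** (Poisson limit on $E_T$) *If $B\subset(0,a]\times E_T$ is Borel, then $\chi^{(n)}(B)\to\mathrm{Poisson}(\nu(B))$ in law.*

*Proof.* Put $s=an^{-4/3}$. Call $(\lambda_i,\lambda_j)$ a *pair* if $(n^{4/3}(\lambda_j-\lambda_i),\lambda_i)\in B$. Call it *isolated* if no third eigenvalue is within $2s$ of $\lambda_i$. Let $X$ count the isolated pairs, and let $N_k$ count ordered $k$-tuples of pairs involving $2k$ distinct eigenvalues. Distinct isolated pairs are disjoint. Hence $X\le\chi^{(n)}(B)\le N_1$, and the falling factorial $(X)_k$ is at most $N_k$.

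We have $\mathbb EN_k=\int_{B^k}F_n$, where
$$F_n=n^{-4k/3}\rho_{2k}\big(x_1,\,x_1+n^{-4/3}u_1,\ \dots,\ x_k,\,x_k+n^{-4/3}u_k\big).$$
Fischer's inequality and Lemma 3.2 with $r=1/(2nT)$ show that $F_n$ is uniformly bounded for large $n$.

Put $\xi_j=n^{-1/3}u_j$. By (3.6), at almost every point $F_n$ equals $(1+o(1))\prod u_j^2$ times the Gram determinant of the vectors
$$\mathbf f_{x_j}(0),\qquad\big(\mathbf f_{x_j}(\xi_j)-\mathbf f_{x_j}(0)\big)/\xi_j,\qquad1\le j\le k.$$
The convergence in Lemma 3.4 extends to derivatives. Along its subsequence, this Gram matrix therefore tends almost everywhere to the diagonal matrix with entries $\Psi(x_j)$ and $\pi^2\Psi(x_j)^3/3$. By bounded convergence $\mathbb EN_k\to\nu(B)^k$. The limit does not depend on the subsequence, so it holds along all $n$.

A tuple counted by $N_k$ but not by $(X)_k$ is of one of two kinds. Either an eigenvalue outside the tuple lies within $2s$ of some $x_j$, or $|x_j-x_l|\le3s$ for some $j\ne l$. By Fischer's inequality and Lemma 3.2, the first kind has expected number $O(ns)=O(n^{-1/3})$. The second has expected number $O(s)$, since $F_n$ is bounded.

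So $\mathbb E(X)_k\to\nu(B)^k$ for all $k$, and $\mathbb E(N_1-X)\to0$. The method of moments finishes the proof. ∎

**Lemma 3.6.** (Negligible set) *For every Borel set $E\subset\mathbb R$ and every $s>0$,*
$$\mathbb E\,\#\{i:\lambda_i\in E,\ \lambda_{i+1}-\lambda_i\le s\}\le Cn^ps^{p-1}\int_EM^p.$$

*Proof.* Where $4nsM(x)\le1$, we count pairs. Lemma 3.2 gives $\int_x^{x+s}\rho_2(x,y)dy\le CnM(nsM)^3$. Elsewhere we count eigenvalues, using $\rho\le CnM$. Since $1<p\le4$, each bound is at most $CnM(nsM)^{p-1}$ on its region. ∎

**Proof of Theorem 1.1 and Corollary 1.1.** Take $p=4$, so $\Psi\in L^4$ by Lemma 3.3. Let $B_T$ be the part of $B$ with $x\in E_T$. By Lemmas 3.1 and 3.6,
$$\limsup_n\mathbb E\chi^{(n)}(B\setminus B_T)\le Ca^3\int_{M>T}M^4,$$
which tends to zero as $T\to\infty$. Also $\nu(B_T)\uparrow\nu(B)<\infty$. Lemma 3.5 now gives the limit of $\chi^{(n)}(B)$. When the limit is a simple point process, convergence in law of the count in each bounded Borel set implies weak convergence [15, Theorem 16.16].

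The corollary follows because $n^{4/3}t_k^{(n)}>a$ exactly when $\chi^{(n)}((0,a]\times\mathbb R)<k$. ∎

**Proof of Theorem 1.2.** **Part 1.** If $\Psi\in L^4$, then $\widetilde V'=2\pi H\Psi\in L^4$. Since $V=\widetilde V$ on $\Sigma$, their derivatives agree almost everywhere there, contradicting the hypothesis. So $\int\Psi^4=\infty$. For every $a>0$, Lemma 3.5 gives
$$\limsup_n\mathbb P(n^{4/3}\Delta_n>a)\le\exp\Big(-\frac{\pi^2a^3}9\int_{E_T}\Psi^4\Big).$$
Let $T\to\infty$.

**Part 2.** The bound is Lemma 3.6 with $E=\mathbb R$, together with Remark 3.1.

For sharpness take the unmodified potential $V=|x|^\alpha$ with $\alpha>1-1/p$, which lies in $W^{1,p}_{\rm loc}$. The points $n^{1/\alpha}\lambda_j$ form the ensemble with the fixed weight $e^{-|y|^\alpha}$. Given $m$, choose an interval carrying half of the squared norm of each of the first $m$ orthonormal polynomials for this weight. For $n\ge m$, the number of points in this interval has mean at least $m/2$. Its variance is at most its mean, because $\rho_2\le\rho\otimes\rho$. So the interval contains two points with probability $1-O(1/m)$.

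Thus $n^{1/\alpha}\Delta_n$ is bounded in probability. Finally, $1/\alpha$ can be taken arbitrarily close to $p/(p-1)$. ∎

## 4 Proof for the Hölder Case

The following lemma needs no information about the kernel or the equilibrium measure. It is related in spirit to Thoma's argument for Coulomb gases, which moves one particle next to another [16].

**Lemma 4.1.** (Resampling) *Let $0<h\le s\le\ell$, and suppose $n|V(x)-V(y)|\le1$ whenever $|x-y|\le h$. Let $G$ be the event that $\Delta_n>2s$ and at least $n/2$ gaps are at most $\ell$. Then, with an absolute constant $C$,*
$$\mathbb P(G)\le\frac{C\ell^3}{nsh^2}.$$

*Proof.* **Part 1.** Put $\Phi_i=\sum_{j\ne i}(\lambda_i-\lambda_j)^{-1}$. In $\sum\Phi_i^2$ the terms with three distinct indices cancel, by a classical identity. So on $G$,
$$\sum_i\Phi_i^2=\sum_{i\ne j}(\lambda_i-\lambda_j)^{-2}\le n/s^2.$$
Hence at most $n/9$ indices have $|\Phi_i|>3/s$. Define
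$$G_i=\{\Delta_n>2s,\ \ \lambda_{i+1}-\lambda_i\le\ell,\ \ |\Phi_i|\le3/s,\ \ |\Phi_{i+1}|\le3/s\}.$$
On $G$, at least $n/2-2n/9\ge n/4$ of these events occur. Thus $\mathbb P(G)\le\frac4n\sum_i\mathbb P(G_i)$.

Let $A_i$ be the event that the $i$-th gap is less than $s$ and all other gaps exceed $s$. These events are disjoint. So it suffices to prove
$$\mathbb P(G_i)\le C\ell^3s^{-1}h^{-2}\,\mathbb P(A_i).\tag{4.1}$$

**Part 2.** Condition on $\lambda_j$, $j\ne i,i+1$. We may assume that the gaps with index outside $\{i-1,i,i+1\}$ exceed $2s$, since otherwise $G_i$ is impossible. With $\lambda_0=-\infty$ and $\lambda_{n+1}=\infty$, put
$$J=(\lambda_{i-1},\lambda_{i+2}),\qquad q(x)=\prod_{j\ne i,i+1}(x-\lambda_j),\qquad W=q^2w.$$
The two free points, in random order, have density $Z^{-1}(x-y)^2W(x)W(y)$ on $J^2$.

Divide $\mathbb R$ into cells $[ks,(k+1)s)$. Call a cell *good* if each of its points lies in $J$, is more than $s$ from the ends of $J$, and satisfies $|q'/q|\le6/s$.

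On $G_i$ both free points lie in good cells. Indeed $|q'/q|\le3.5/s$ at each of them, and within distance $s$ of either,
$$|(q'/q)'|\le2\sum_{k\ge1}\big((2k-1)s\big)^{-2}<2.5/s^2.$$

Write $W(I)=\int_IW$. Each cell is within distance $\ell$ of at most $5\ell/s$ cells. Using $2W(I)W(I')\le W(I)^2+W(I')^2$, the conditional probability of $G_i$ is therefore at most
$$Z^{-1}\,\frac{5\ell^3}{s}\sum_{I\text{ good}}W(I)^2.\tag{4.2}$$

**Part 3.** On a good cell $I$, the function $W$ changes by a factor at most $e^{13}$ over distance $h$. For each $x\in I$, the cell contains an interval of length $h/4$ whose points are at distance between $h/4$ and $h/2$ from $x$. Its $W$-mass is at least a fixed multiple of that of $I\cap[x-h/4,x+h/4]$. Hence
$$\int_I(x-y)^2W(y)\,dy\ge ch^2W(I).$$
If both free points fall in the same good cell, then $A_i$ occurs. So the conditional probability of $A_i$ is at least $Z^{-1}ch^2\sum_{I\text{ good}}W(I)^2$. Comparing with (4.2) proves (4.1). ∎

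**Proof of Theorem 1.3.** Modify $V$ as in Remark 3.1, at a cost of $2e^{-n}$. Let $r$ be as in (3.4). By Lemma 3.2 and $\int\rho=n$,
$$\mathbb P(\Delta_n\le s)\le Cn(s/r)^3$$
for $s\le r/2$, and the bound is trivial for larger $s$. At $s=T^{-1}n^{-\gamma_+}$ it is at most $CT^{-3}$.

For the other side put $\ell=8R/n$ and $2s=Tn^{-\gamma_-}$. With probability at least $1-e^{-n}$ all eigenvalues lie in $[-R,R]$. In that case at least $n-1-n/4\ge n/2$ gaps are at most $\ell$. This settles the case $s>\ell$, and also the case $\alpha\le2/3$ once $C\ge16R$.

Otherwise apply Lemma 4.1 with $h=c\min\{n^{-4/3},n^{-1/\alpha}\}$ and $c$ small. For $\alpha\ge2/3$ we have $\gamma_-=4-2\max\{4/3,1/\alpha\}$. So $\mathbb P(G)\le C/(n^4sh^2)\le C/T$. ∎

## 5 Proof for the Example

Fix a potential $U$ such that $U-V_0$ is bounded and Lipschitz. Constants may depend on $U$. Let $b>1$ and $h=n^{-b}$, and let $s=s_n$ satisfy $s=O(1/n)$ and $h/s\to0$. Define
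$$\phi_n(x)=\frac{\log^3n}n\,\min\Big\{1,\Big(\frac{\operatorname{dist}(x,s\mathbb Z)}h-1\Big)_+\Big\}.$$
The *wells* are the intervals of radius $2h$ around the points of $s\mathbb Z$.

We study the ensemble of size $n$ with potential $V_n=U+\phi_n$. These potentials satisfy (1.1) with one constant $A$, which does not depend on $b$ or $s$. Let $R$ be the corresponding radius. For every $\theta<1/b$,
$$\|\phi_n\|_{C^\theta}\le2n^{b\theta-1}\log^3n\longrightarrow0.\tag{5.1}$$
So (3.4) and Theorem 1.3 apply to $V_n$ with exponent $\theta$, uniformly in $n$.

Let $\deg q<n$ and $\|q\|=1$ for the weight $w=e^{-nV_n}$. Let $m$ be the maximum of $|q|^2e^{-nU}$ on $\mathbb R$, attained at $x_0$, and put $f=q/q(x_0)$. Our assumption on $U$ gives $|U^*(z)-U(x)|\le Cd\log(1/d)$ for $|z-x|\le d\le1/e$. Applying (3.3) to $U$, we get
$$|q(z)|^2e^{-nU(x)}\le m\,e^{Cnd\log(1/d)}\qquad(x\in\mathbb R,\ |z-x|\le d).\tag{5.2}$$

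**Lemma 5.1.** (Confinement) *With probability tending to one, every eigenvalue lies in a well.*

*Proof.* By (5.2), $|f|\le n^C$ on the disc $|z-x_0|\le4s$. Let $I$ be the interval of radius $h$ around the point of $s\mathbb Z$ nearest to $x_0$. Then $I\subset[x_0-s,x_0+s]$.

Interpolate $f$ at $k$ equally spaced points spanning $I$. By Hermite's contour formula on $|z-x_0|=4s$, the error at $x_0$ is at most $3^{-k}n^C$. This is at most $1/2$ for some $k=O(\log n)$. Each Lagrange basis polynomial is at most $(ks/h)^k$ in modulus at $x_0$. Since $f(x_0)=1$, we obtain
$$\max_I|f|\ge e^{-C\log^2n}.$$

On $I$ we have $\phi_n=0$ and $n|U-U(x_0)|\le C$. So $m|f|^2\le C|q|^2w\le C\rho\le n^C$ there, and $m\le e^{C\log^2n}$.

Outside the wells, $|q|^2w\le me^{-\log^3n}$. These bounds are uniform in $q$, so $\rho\le\exp(C\log^2n-\log^3n)$ outside the wells. Integrate over $[-R,R]$ and use Lemma 3.1. ∎

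**Lemma 5.2.** (One exponent) *Let $\gamma\in(\gamma_-(\alpha),\gamma_+(\alpha))$, $\gamma\ne4/3$, and $\eta>0$. There are $b\in(1,1/\alpha)$ and $s_n$ as above such that, for the potentials $V_n$,*
$$\mathbb P\big(n^{-\gamma-\eta}\le\Delta_n\le n^{-\gamma+\eta}\big)\to1.$$

*Proof.* **Part 1: $\gamma<4/3$.** Here $\gamma>1$, and $4/3<2-\gamma/2<\min\{3/2,1/\alpha\}$. Take $s=n^{-\gamma}$, and choose $b<\min\{3/2,1/\alpha\}$ with
$$\gamma-\eta<4-2b<\gamma.$$
Theorem 1.3, with exponent $\theta$ just below $1/b$, gives the upper bound on $\Delta_n$.

For the lower bound put $d=1/(n\log n)$. By (5.2), $|f|\le C$ on $|z-x_0|\le d$. By Cauchy's estimate, $|f|\ge1/2$ on $|z-x_0|\le cd$. So for large $n$ we have $|q|^2e^{-nU}\ge m/8$ on $[x_0-cd,x_0+cd]$.

Since $s=o(d)$, the set $\{\phi_n=0\}$ meets this interval in measure at least $cdh/s$. Because $\|q\|=1$, it follows that $m\le Cs/(dh)$. By (5.2) and (3.1),
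$$|\mathbf q(z)|^2e^{-nU(x)}\le\frac{Cs}{dh}\qquad(x\in\mathbb R,\ |z-x|\le d).$$
Now $w\le e^{-nU}$, so Cauchy's estimate and (3.1) give
$$\rho_2(x,y)\le C\rho(x)\,\frac{s(x-y)^2}{hd^3}\qquad(|x-y|\le d/2).$$
The expected number of pairs of eigenvalues within distance $4h$ is therefore at most
$$Cnsh^2d^{-3}=Cn^{4-\gamma-2b}\log^3n\longrightarrow0.$$
Together with Lemma 5.1, this shows that with probability tending to one the eigenvalues occupy distinct wells. Then $\Delta_n\ge s-4h\ge n^{-\gamma}/2$.

**Part 2: $\gamma>4/3$.** Take $b=\gamma-1/3\in(1,1/\alpha)$ and $s=8R/n$. Theorem 1.3, with $\theta$ just below $1/b$, gives the lower bound on $\Delta_n$.

At most $n/4+2$ wells meet $[-R,R]$. By Lemmas 3.1 and 5.1, with probability tending to one at least $n/2$ gaps are at most $4h$.

Put $h'=n^{-\gamma}\log n=hn^{-1/3}\log n$. Over distance $h'$ the function $nV_n$ changes by at most $Cnh'+(h'/h)\log^3n=o(1)$. Apply Lemma 4.1 with $(h',h',4h)$ in place of $(h,s,\ell)$. It gives
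$$\mathbb P(\Delta_n>2h')\le\frac{Ch^3}{nh'^3}+o(1)=\frac C{\log^3n}+o(1).\qquad∎$$

**Proof of Theorem 1.4.** We may assume $\epsilon\le1$. Let $U_0$ be the modification of $x^2$ from Remark 3.1, with $A=2$. Choose a dense sequence $(\gamma_k)$ in $(\gamma_-,\gamma_+)\setminus\{4/3\}$, and put $n_0=1$.

Suppose $U_{k-1}$ and $n_{k-1}$ have been chosen, with $U_{k-1}-V_0$ bounded and Lipschitz. By Lemma 5.2 and (5.1), there are $n_k>n_{k-1}$ and a bounded Lipschitz function $v_k\ge0$ with two properties. First,
$$\|v_k\|_{C^\alpha}\le\epsilon\,2^{-k}n_{k-1}^{-2}.$$
Second, the ensemble of size $n_k$ with potential $U_k=U_{k-1}+v_k$ satisfies
$$\mathbb P\Big(\Big|\frac{\log(1/\Delta_{n_k})}{\log n_k}-\gamma_k\Big|>\frac1k\Big)\le\frac1k.\tag{5.3}$$

Put $v=\sum_kv_k$. Then $\|v\|_{C^\alpha}\le\epsilon$ and $\|U_0+v-U_k\|_\infty\le2^{-k}n_k^{-2}$. So at size $n_k$, the joint densities for $U_0+v$ and $U_k$ differ by a factor at most $\exp(2^{1-k})$.

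The potentials $U_0+v$ and $x^2+v$ both satisfy (1.1) with $A=2$, and they agree on the corresponding interval $[-R,R]$. By Remark 3.1, the probability in (5.3) tends to zero for $x^2+v$ as well. Given $\gamma\in[\gamma_-,\gamma_+]$, take a subsequence along which $\gamma_k\to\gamma$. ∎

## 6 Conclusion

In the scale $W^{1,p}_{\rm loc}$, $p>1$, the theorem of Shi and Jiang holds on the whole spectrum for every confining potential exactly when $p\ge4$. In the scale $C^\alpha$, $\alpha<1$, the single exponent $4/3$ is replaced by the interval $[\gamma_-(\alpha),\gamma_+(\alpha)]$, whose lower end changes form at $\alpha=3/4$ and $\alpha=2/3$.

Two points remain undecided here. Theorem 1.4 shows sharpness of the exponents along subsequences, and does not match Theorem 1.3 up to constants. Also, Theorems 1.1 and 1.2 do not settle the Poisson law when $V'$ is in $L^4$ on $\Sigma$ but fails to be locally $L^4$ on the line.

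## References

[1] D. Shi, Y. Jiang, *Smallest gaps between eigenvalues of random matrices with complex Ginibre, Wishart and universal unitary ensembles*, arXiv:1207.4240.

[2] J. Vinson, *Closest spacing of eigenvalues*, PhD thesis, Princeton University, 2001; arXiv:1111.2743.

[3] A. Soshnikov, *Statistics of extreme spacing in determinantal random point processes*, Moscow Math. J. 5, 2005.

[4] G. Ben Arous, P. Bourgade, *Extreme gaps between eigenvalues of random matrices*, Ann. Probab. 41, 2013.

[5] A. Figalli, A. Guionnet, *Universality in several-matrix models via approximate transport maps*, Acta Math. 217, 2016.

[6] P. Bourgade, *Extreme gaps between eigenvalues of Wigner matrices*, arXiv:1812.10376.

[7] R. Feng, D. Wei, *Small gaps of circular β-ensemble*, Ann. Probab. 49, 2021.

[8] T. Xu, *Smallest gaps of the circular β-ensemble for arbitrary β > 0*, arXiv:2612.20193.

[9] C. Charlier, *Smallest gaps of the two-dimensional Coulomb gas*, arXiv:2507.23502.

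[10] E. Levin, D. S. Lubinsky, *Universality limits in the bulk for varying measures*, Adv. Math. 219, 2008.

[11] C. M. Canali, M. Wallin, V. E. Kravtsov, *Non-universality in random matrix ensembles with soft level confinement*, arXiv:cond-mat/9409123.

[12] E. B. Saff, V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[13] G. Anderson, A. Guionnet, O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[14] R. Berman, *Bergman kernels for weighted polynomials and weighted equilibrium measures of $\mathbb C^n$*, Indiana Univ. Math. J. 58, 2009.

[15] O. Kallenberg, *Foundations of Modern Probability*, second edition, Springer, 2002.

[16] E. Thoma, *Overcrowding and separation estimates for the Coulomb gas*, Comm. Pure Appl. Math. 77, 2024.
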